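\documentclass{elsarticle}
\usepackage{amsmath,amssymb,hyperref}
\biboptions{numbers,sort&compress}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newproof{pot}{Proof of Theorem \ref{main}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{A short convergence proof for the progressive and iterative approximation method with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang and Wang proved that their progressive and iterative approximation method with memory for least square fitting (MLSPIA) converges, for a collocation matrix of any rank, when its three weights lie in an explicit region. We give a short proof of this theorem on the whole region. A multiple of the squared fitting error, plus one weighted square, drops at each step by a positive definite quadratic form in the adjustment of the control points. This identity is checked by expanding two squares, and it replaces the eigenvalue analysis. We also recover their convergence rate at a particular choice of weights, by a classical computation, and their results for tensor product surfaces.
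\end{abstract}

\end{frontmatter}

\section{Introduction}

Once parameters have been assigned to the data points, fitting a curve or a surface with a fixed basis is a linear least square problem. The LSPIA method of Deng and Lin \cite{DL} solves it by moving the control points repeatedly, so that no linear system has to be solved. The MLSPIA method of Huang and Wang \cite{HW} lets each move depend on the preceding one, through three weights $\omega,\gamma,\upsilon$.

The main theorem of \cite{HW} gives a region of weights in which the method converges from every starting point, even if the collocation matrix is rank deficient. Its proof rewrites the method with an auxiliary sequence, reduces a block iteration matrix by the singular value decomposition, and computes the characteristic polynomial. It then applies a root criterion for quadratics and identifies the limit of the powers of the matrix.

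The proof given here needs none of these steps.
\begin{itemize}
\item Convergence on the whole region follows from one identity, Lemma \ref{energy}. The conditions on the weights serve only to give the three terms of this identity the right signs.
\item The proof uses no eigenvalues, no diagonalization and no stability criterion, and it does not distinguish cases by rank. The largest singular value $\sigma_1$ of the collocation matrix $B$ enters only through $\|Bx\|\le\sigma_1\|x\|$.
\item The argument applies to every nonzero real matrix, so it covers curves and tensor product surfaces together.
\end{itemize}

Section \ref{related} describes earlier work, and Section \ref{conv} contains the proof. For completeness, Sections \ref{rate} and \ref{surf} derive the other two theorems of \cite{HW}, on the convergence rate and on surfaces. The rate computation does use singular vectors, and no novelty is claimed for it.

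\section{Related work}\label{related}

The convergence of LSPIA was proved in \cite{DL} for collocation matrices of full column rank, and in \cite{LCZ} for rank deficient ones. Besides MLSPIA, its accelerations include the Chebyshev scheme of Wu and Liu \cite{WL}.

MLSPIA belongs to the family of two-step momentum methods. For $\gamma=\omega$ it is the second order Richardson, or heavy ball, method of Frankel \cite{Fr} and Polyak \cite{Po}. For strongly convex quadratics, the stability of three-parameter momentum methods is analyzed by Gitman et al.\ \cite[Theorem 3]{GLZX} and by Mohammadi, Razaviyayn and Jovanovi\'c \cite[Section IV]{MRJ}. The latter argument is the shortest earlier route that we know. It diagonalizes the Hessian, applies the Jury (Schur--Cohn) criterion to each mode, and passes from the spectral radius to convergence. With the kernel of $B$ treated separately, it would also prove the theorem of \cite{HW}. It shares with \cite{HW} the modal decomposition and the root criterion, both of which we avoid.

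The use of an energy in place of characteristic roots is an old idea. Samarskii \cite{Sa68,Sa01} developed it for three-level difference schemes, with stability conditions in the form of operator inequalities. Kalman and Bertram \cite{KB} and Parks \cite{Pa} connected the Schur--Cohn criterion with Lyapunov functions. Lyapunov functions for momentum methods on quadratics are constructed, for instance, in \cite{Or,MO}.

Our identity is of Samarskii's type, as Remark \ref{origin} explains. What we add is a choice of variables in which the energy contains the fitting error itself and its decrease controls a single adjustment. We have not seen this form used for MLSPIA.

\section{The MLSPIA method and a proof of its convergence}\label{conv}

Let $Q_1,\dots,Q_m\in\R^d$ be data points with parameters $t_1<\dots<t_m$ in $[0,1]$. Let $B_1(t),\dots,B_n(t)$ be a normalized totally positive basis; in particular, these functions are nonnegative and sum to $1$. The collocation matrix $B\in\R^{m\times n}$ has $B_i(t_j)$ in row $j$ and column $i$. The method generates the curves
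\[
C^k(t)=\sum_{i=1}^n B_i(t)P_i^k,\qquad k\ge0 .
\]
It acts on each of the $d$ coordinates separately, so we take $d=1$ and regard $Q=(Q_j)$ and $P^k=(P_i^k)$ as column vectors. Inner products and norms are Euclidean.

Starting from arbitrary $P^0\in\R^n$ and $\Lambda^0\in\R^m$, the MLSPIA method is
\begin{equation}\label{method}
\left\{
\begin{aligned}
&P^{k+1}=P^k+\Delta^k,\qquad R^k=Q-BP^k,\qquad \delta^k=\upsilon B^TR^k,\\
&\Delta^0=\upsilon B^T\Lambda^0,\qquad
\Delta^{k+1}=(1-\omega)\Delta^k+\gamma\delta^{k+1}+(\omega-\gamma)\delta^k .
\end{aligned}\right.
\end{equation}
With $A=\upsilon B^TB$, this gives at once
\begin{equation}\label{step}
\delta^{k+1}=\delta^k-A\Delta^k,\qquad
\Delta^{k+1}=(1-\omega)\Delta^k-\gamma A\Delta^k+\omega\delta^k .
\end{equation}

A \emph{least square solution} is a vector $P$ that minimizes $\|Q-BP\|$, that is, a solution of $B^T(Q-BP)=0$. The corresponding curve is a \emph{least square fitting curve}. If $B$ has deficient column rank there are many solutions, and, as in \cite{HW}, the assertion is convergence to one of them.

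\begin{thm}[{\cite[Theorem 2]{HW}}]\label{main}
Let $B$ be a nonzero real $m\times n$ matrix of any rank, with largest singular value $\sigma_1$. Suppose that
\begin{equation}\label{region}
0<\omega<2,\qquad \upsilon>0,\qquad
\omega-\frac{\omega}{\sigma_1^2\upsilon}<\gamma<\frac{\omega}{2}+\frac{2-\omega}{\sigma_1^2\upsilon}.
\end{equation}
Then, for all $P^0$ and $\Lambda^0$, the sequence $P^k$ defined by \eqref{method} converges to a least square solution $P^\infty$. When $B$ is the collocation matrix above, the curves $C^k$ converge uniformly to a least square fitting curve.
\end{thm}

The proof uses the symmetric matrices
\[
M=(4-2\omega)I-(2\gamma-\omega)A,\qquad N=2\omega I-2(\omega-\gamma)A,
\]
which satisfy $\omega A+M+N=4I$, and the vectors
\[
Z^k=2\Delta^k-\omega\delta^k .
\]

\begin{lem}\label{energy}
Suppose that $M$ is invertible, and let
\[
E_k=\omega\upsilon\|R^k\|^2+\ip{Z^k}{M^{-1}Z^k}.
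\]
Then $E_{k+1}=E_k-\ip{\Delta^k}{N\Delta^k}$ for all $k\ge0$.
\end{lem}

\begin{pf}
We have $R^{k+1}=R^k-B\Delta^k$ and, by \eqref{step},
\[
Z^{k+1}=(2-2\omega)\Delta^k-(2\gamma-\omega)A\Delta^k+\omega\delta^k=M\Delta^k-Z^k .
\]
Expanding the two squares gives
\begin{align*}
\omega\upsilon\|R^{k+1}\|^2&=\omega\upsilon\|R^k\|^2-2\ip{\Delta^k}{\omega\delta^k}+\ip{\Delta^k}{\omega A\Delta^k},\\
\ip{Z^{k+1}}{M^{-1}Z^{k+1}}&=\ip{Z^k}{M^{-1}Z^k}-2\ip{\Delta^k}{Z^k}+\ip{\Delta^k}{M\Delta^k}.
\end{align*}
Add these lines, and use $\omega\delta^k+Z^k=2\Delta^k$ and $\omega A+M-4I=-N$. \qed
\end{pf}

\begin{pot}
For a unit vector $x$, the number $s=\ip{x}{Ax}$ lies in $[0,\sigma_1^2\upsilon]$, and
\[
\ip{x}{Mx}=4-2\omega-(2\gamma-\omega)s,\qquad \ip{x}{Nx}=2\omega-2(\omega-\gamma)s .
\]
Both expressions are affine in $s$. They are positive at $s=0$ because $0<\omega<2$, and at $s=\sigma_1^2\upsilon$ by the upper and the lower bound on $\gamma$, respectively. So $M$ and $N$ are positive definite.

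Hence $E_k\ge0$, and Lemma \ref{energy} gives $\sum_k\ip{\Delta^k}{N\Delta^k}\le E_0$. Thus $\Delta^k\to0$, and the second equation of \eqref{step} shows that $\delta^k\to0$.

By \eqref{method}, every $\Delta^k$ lies in $V=\operatorname{range}B^T=(\ker A)^\perp$, and $A$ maps $V$ bijectively onto itself. Therefore
\[
P^k-P^0=(A|_V)^{-1}(\delta^0-\delta^k)
\]
converges. The limit $P^\infty$ of $P^k$ satisfies $\upsilon B^T(Q-BP^\infty)=\lim\delta^k=0$, so it is a least square solution. The curves converge uniformly because $0\le B_i(t)\le1$. \qed
\end{pot}

\begin{rmk}\label{origin}
This remark is not needed for the proof, but it shows where the identity comes from. As a second order recurrence for $P^k$, the method has the matrix polynomial
\[
p(\lambda)=\lambda^2I-\lambda\bigl[(2-\omega)I-\gamma A\bigr]+(1-\omega)I+(\omega-\gamma)A .
\]
The matrices $\omega A$, $M$ and $N$ are $p(1)$, $p(-1)$ and $2(I-p(0))$. These are the three quantities whose signs the Jury criterion tests, which is why the energy argument loses no part of the region \eqref{region}.

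The usual energy of a three-level scheme \cite{Sa01} is built from the sum and the difference of two consecutive iterates. Its decrease controls only $P^{k+1}-P^{k-1}$. Our $E_k$ has the same form in the auxiliary sequence $w^k=\frac12(P^k-M^{-1}Z^k)$, for which $w^{k+1}+w^k=P^k$ and $w^{k+1}-w^k=M^{-1}Z^k$. The controlled quantity $w^{k+2}-w^k$ is then $\Delta^k$ itself.
\end{rmk}

\section{Comparison with the LSPIA method}\label{rate}

We first recall how the rate is measured in \cite{HW}. Define
\[
\Lambda^{k+1}=\bigl[(1-\omega)I-\gamma\upsilon BB^T\bigr]\Lambda^k+\omega R^k .
\]
Multiplying by $\upsilon B^T$ and comparing with \eqref{step} shows that $\Delta^k=\upsilon B^T\Lambda^k$ for all $k$. So the pair $(\Lambda^k,P^k)$ follows an affine iteration with matrix
\[
H=\begin{pmatrix}(1-\omega)I-\gamma\upsilon BB^T&-\omega B\\ \upsilon B^T&I\end{pmatrix}.
\]
Under \eqref{region}, its deviation from the fixed point $(Q-BP^\infty,P^\infty)$ lies in the invariant subspace $\R^m\times V$. The \emph{rate} of MLSPIA is the spectral radius $\rho(\hat H)$ of the restriction $\hat H$ of $H$ to this subspace. Equation (15) of \cite{HW} is the matrix of $\hat H$ in bases of singular vectors.

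Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the positive singular values of $B$. The LSPIA method is $P^{k+1}=P^k+\mu B^TR^k$. Its rate is the spectral radius of $I-\mu B^TB$ on $V$, namely $\rho_\mu=\max_{i\le r}|1-\mu\sigma_i^2|$.

\begin{thm}[{\cite[Theorem 6]{HW}}]\label{speed}
Let $B\ne0$ have any rank $r$, and choose
\begin{equation}\label{weights}
\omega=\gamma=\frac{4\sigma_1\sigma_r}{(\sigma_1+\sigma_r)^2},\qquad \upsilon=\frac1{\sigma_1\sigma_r}.
\end{equation}
\begin{itemize}
\item[1)] These weights satisfy \eqref{region}, and
\[
\rho(\hat H)=\frac{\sigma_1-\sigma_r}{\sigma_1+\sigma_r}\le\frac{\sigma_1^2-\sigma_r^2}{\sigma_1^2+\sigma_r^2}<1 .
\]
\item[2)] If $\sigma_1\ne\sigma_r$, then $\rho(\hat H)<\rho_\mu$ for every real $\mu$.
\end{itemize}
\end{thm}

\begin{pf}
This is the classical heavy ball computation \cite{Fr,Po}. Put $q=(\sigma_1-\sigma_r)/(\sigma_1+\sigma_r)\in[0,1)$. Then
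\[
1-\omega=q^2,\qquad \omega\upsilon\sigma_r^2=(1-q)^2,\qquad \omega\upsilon\sigma_1^2=(1+q)^2 .
\]
The upper bound on $\gamma$ in \eqref{region} becomes $(1+q)^2<2(1+q^2)$, which is true, and the other conditions are clear.

Let $u_i,v_i$, $1\le i\le r$, be left and right singular vectors of $B$. The space $\R^m\times V$ is the direct sum of $\ker B^T\times\{0\}$ and the planes spanned by $(u_i,0)$ and $(0,v_i)$. On the first summand $\hat H$ is multiplication by $q^2\le q$. On the $i$th plane it is
\[
\begin{pmatrix}q^2-\omega\upsilon\sigma_i^2&-\omega\sigma_i\\ \upsilon\sigma_i&1\end{pmatrix},
\]
with determinant $q^2$ and trace $1+q^2-\omega\upsilon\sigma_i^2\in[-2q,2q]$. If we write the trace as $2q\cos\theta$, the eigenvalues are $qe^{\pm\mathrm{i}\theta}$. Hence $\rho(\hat H)=q$.

Finally, $\sigma_1^2-\sigma_r^2=\sigma_1^2(1-\mu\sigma_r^2)-\sigma_r^2(1-\mu\sigma_1^2)\le(\sigma_1^2+\sigma_r^2)\rho_\mu$, so
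\[
q=\frac{\sigma_1^2-\sigma_r^2}{(\sigma_1+\sigma_r)^2}\le\frac{\sigma_1^2-\sigma_r^2}{\sigma_1^2+\sigma_r^2}\le\rho_\mu .
\]
The first inequality is strict when $\sigma_1\ne\sigma_r$. \qed
\end{pf}

\section{Tensor product surfaces}\label{surf}

Let the data points $Q_{hl}$ have parameters $(t_h,s_l)\in[0,1]^2$. Let $\{\phi_i\}$ and $\{\psi_j\}$ be normalized totally positive bases, with collocation matrices $\Phi$ at $\{t_h\}$ and $\Psi$ at $\{s_l\}$. List the data points and the control points in lexicographic order. The MLSPIA method for the surfaces
\[
C^k(t,s)=\sum_{i,j}\phi_i(t)\psi_j(s)P_{ij}^k
\]
is then \eqref{method} with $B=\Phi\otimes\Psi$.

\begin{thm}[{\cite[Theorem 7]{HW}}]
Let $a$ be the product of the largest singular values of $\Phi$ and $\Psi$, and let $b$ be the product of their smallest positive singular values.
\begin{itemize}
\item[1)] If \eqref{region} holds with $\sigma_1=a$, then for all $P^0$ and $\Lambda^0$ the surfaces $C^k$ converge uniformly to a least square fitting surface.
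\item[2)] At the weights \eqref{weights} with $\sigma_1=a$ and $\sigma_r=b$, the rate is
\[
\frac{a-b}{a+b}\le\frac{a^2-b^2}{a^2+b^2}<1 .
\]
\end{itemize}
\end{thm}

\begin{pf}
Since $B^TB=\Phi^T\Phi\otimes\Psi^T\Psi$, the positive singular values of $B$ are the products of those of $\Phi$ and $\Psi$. Apply Theorems \ref{main} and \ref{speed}, and note that $0\le\phi_i(t)\psi_j(s)\le1$. \qed
\end{pf}

\section{Conclusions}

For weights in the region \eqref{region}, the energy $E_k$ of the MLSPIA method is nonnegative and decreases by a positive definite form in the adjustment $\Delta^k$. The adjustments therefore tend to zero, and so does the residual of the normal equations. This proves the convergence theorem of Huang and Wang, for curves and tensor product surfaces and for collocation matrices of any rank, without a spectral analysis of the iteration.

\begin{thebibliography}{99}

\bibitem{DL} Deng C-Y, Lin H-W. Progressive and iterative approximation for least squares B-spline curve and surface fitting. Comput-Aided Des 2014;47:32--44.

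\bibitem{HW} Huang Z-D, Wang H-D. On a progressive and iterative approximation method with memory for least square fitting. arXiv:1908.06417, 2019. Theorem and equation numbers refer to this version.

\bibitem{LCZ} Lin H, Cao Q, Zhang X. The convergence of least-squares progressive iterative approximation with singular iterative matrix. arXiv:1707.09109, 2017.

\bibitem{WL} Wu N-C, Liu C-Z. Asynchronous progressive iterative approximation method for least-squares fitting. arXiv:2211.06556, 2022.

\bibitem{Fr} Frankel SP. Convergence rates of iterative treatments of partial differential equations. Math Tables Aids Comput 1950;4:65--75.

\bibitem{Po} Polyak BT. Some methods of speeding up the convergence of iteration methods. USSR Comput Math Math Phys 1964;4(5):1--17.

\bibitem{GLZX} Gitman I, Lang H, Zhang P, Xiao L. Understanding the role of momentum in stochastic gradient methods. NeurIPS 2019; arXiv:1910.13962.

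\bibitem{MRJ} Mohammadi H, Razaviyayn M, Jovanovi\'c MR. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.

\bibitem{Sa68} Samarskii AA. On the stability of operator-difference schemes (in Russian). Aplikace Matematiky 1968;13(2):181--186.

\bibitem{Sa01} Samarskii AA. The theory of difference schemes. New York: Marcel Dekker; 2001.

\bibitem{KB} Kalman RE, Bertram JE. Control system analysis and design via the ``second method'' of Lyapunov. II: Discrete-time systems. J Basic Eng 1960;82:394--400.

\bibitem{Pa} Parks PC. Liapunov and the Schur--Cohn stability criterion. IEEE Trans Automat Control 1964;9:121.

\bibitem{Or} Orvieto A. An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics. arXiv:2301.05799, 2023.

\bibitem{MO} Merkulov D, Oseledets I. Another approach to build Lyapunov functions for the first order methods in the quadratic case. arXiv:2310.15880, 2023.

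\end{thebibliography}
\end{document}
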